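\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{crly}[thm]{Corollary}
\newtheorem*{ntn}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pb}{\bar{\Phi}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\risk}{risk}

\begin{document}
\title{On the Strength of Mixing Inequalities for Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integer programming formulations of joint chance constraints are strengthened, one row at a time, with inequalities for the mixing set with a knapsack constraint. We determine what this achieves for Gaussian right-hand sides, in the worst case over all covariance matrices. With $d$ rows and risk level $\epsilon$, there is a sharp threshold at $2\epsilon\ln d=1$. Below it, the strengthened star inequalities alone are asymptotically exact. With $n$ sampled scenarios, every point of their linear relaxation exceeds the risk level by $O(\epsilon^{1/3}(d\ln n/n)^{2/3})$, and no convex relaxation improves this by more than a constant factor. If $2\epsilon\ln d\to\theta_0>1$, the relaxation exceeds the risk level by the factor $e^{\theta_0-1}/\theta_0$. This factor does not change when all facets of all the mixing sets with a knapsack constraint are added, or even all inequalities that are valid for $d^{o(1)}$ rows at a time.
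\end{abstract}

\section{Introduction}\label{intro}

A joint chance constraint requires several inequalities with random data to hold together with high probability. The integer programming approach replaces the distribution by finitely many scenarios, attaches a binary variable to each, and then strengthens the formulation one row at a time. This paper asks how close the last step comes to solving the problem.

Let $\xi_1,\ldots,\xi_n\in\R^d$ be scenarios with probabilities $\pi_1,\ldots,\pi_n$, and let $\epsilon\in(0,1)$. The probability of the scenarios violated by $y\in\R^d$ is
$$\hat R(y):=\sum\left(\pi_j:\xi_j\not\leq y\right).$$
Given a set $X$, a linear map $f$ and a cost vector $c$, the problem is
$$\mathrm{(PLP)}\qquad \min\left\{c^Tx:\ x\in X,\ \hat R(f(x))\leq\epsilon\right\}.$$
It is NP-hard \cite{LAN}. Its chance constraint says that $f(x)\in\proj_y\D$, where
$$\D:=\left\{(y,z)\in\R^d\times\{0,1\}^n:\ \pi^Tz\leq\epsilon,\ \ y\geq\xi_j\text{ whenever }z_j=0\right\}.$$
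After a translation that makes the scenarios nonnegative, the last condition can be written as $y+\xi_jz_j\geq\xi_j$. Keeping only row $k$ gives a set $\D_k$, the \emph{mixing set with a knapsack constraint}.

The basic valid inequalities for $\D_k$ are the star inequalities \cite{ANS,GP}, as strengthened by Luedtke et al.\ \cite{LAN}, whose formulations made large instances solvable. Larger classes were found in \cite{LAN} and by K\"u\c{c}\"ukyavuz \cite{K}. Abdi and Fukasawa \cite{AF} treated general probabilities, characterized the valid inequalities that do not come from the knapsack polytope, and left the effectiveness of their new facets as a question for later work. Further classes are due to Zhao et al.\ \cite{ZHZ} and to Davarnia and Rahimian \cite{DR}; see also the survey \cite{KJ}. Worst-case bounds for relaxations of chance constraints are discussed in \cite{AX}. We know of no earlier result that determines the strength of these inequalities, or of $\bigcap_k\conv(\D_k)$, on sampled instances.

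We measure a relaxation $\mathcal{R}\supseteq\D$ by the risk that it admits,
$$\risk(\mathcal{R}):=\max\{\hat R(y):y\in\proj_y\mathcal{R}\}.$$
For all $X$, $f$ and $c$, an optimal solution over $\mathcal{R}$ costs at most the optimum of (PLP) and is feasible at the level $\risk(\mathcal{R})$. No smaller level has this property.\\

\noindent Outline of the Results

\noindent In Sect.~\ref{star}, we introduce the relaxation $\St$ given by the strengthened star inequalities, and read its points as randomized decisions. In Sect.~\ref{tangent}, we show that randomization cannot lower a Gaussian risk as long as an explicit quantity $\theta(d,\epsilon)\approx 2\epsilon\ln d$ is less than $1$. In Sect.~\ref{below}, we deduce that $\St$ is then asymptotically exact for every covariance matrix and for general scenario probabilities. For sampled scenarios we prove
$$\risk(\St)\leq\epsilon+O\!\left(\epsilon^{1/3}(d\ln n/n)^{2/3}\right),$$
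with a matching lower bound for $\conv(\D)$ itself. In Sect.~\ref{above}, we let $2\epsilon\ln d\to\theta_0>1$ and show that the worst case of $\risk(\St)/\epsilon$ tends to $e^{\theta_0-1}/\theta_0$. The limit is the same for $\bigcap_k\conv(\D_k)$ and for much stronger multi-row relaxations.

The feasible region of a Gaussian chance constraint is convex \cite{Pbook}. This does not explain our results, since $\St$ fails above the threshold. What matters is whether the distribution function agrees with its concave envelope over a certain orthant. Pr\'ekopa \cite{P} proved concavity of the normal distribution function for large arguments. For $d=1$, Kiefer and Wolfowitz \cite{KW} found the exponent $2/3$ for the distance between an empirical distribution function and its concave majorant. Our proofs use Ehrhard's inequality \cite{E} and adapt an argument of Nazarov on Gaussian surface area \cite{N,KOS}.

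\section{The Star Relaxation $\St$}\label{star}

Fix a row $k$, put $h_j:=\xi_{jk}$, and number the scenarios so that $h_1\geq\cdots\geq h_n$. Let $\nu\geq0$ be the largest index with $\pi_1+\cdots+\pi_\nu\leq\epsilon$, and let $q_k:=h_{\nu+1}$. Then
\begin{equation}\label{quantile}
\sum\left(\pi_j:\xi_{jk}>q_k\right)\leq\epsilon.
\end{equation}

\begin{thm}[\cite{ANS,LAN}]
For all $a\geq0$ and $1\leq j_1<\cdots<j_{a+1}=\nu+1$, the strengthened star inequality
\begin{equation}\label{starineq}
y_k+\sum_{i=1}^a(h_{j_i}-h_{j_{i+1}})z_{j_i}\geq h_{j_1}
\end{equation}
is valid for $\D_k$.
\end{thm}

Let $\St$ be the set of $(y,z)\in\R^d\times[0,1]^n$ that satisfy $\pi^Tz\leq\epsilon$ and the inequalities (\ref{starineq}) of every row. It has a compact extended formulation \cite{LAN}.

We will compare $\St$ with the following relaxations. For $W\in\R_+^{m\times d}$, let $\D(W)$ be defined as $\D$, with $Wy\geq W\xi_j$ in place of $y\geq\xi_j$. The \emph{$m$-row closure} is
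$$\Hm_m:=\bigcap_{W\in\R_+^{m\times d}}\conv(\D(W)).$$
Then $\conv(\D)\subseteq\Hm_m\subseteq\Hm_1\subseteq\St$. Already $\Hm_1$ satisfies every valid inequality of every $\D_k$, and every inequality obtained in the same way from a nonnegative combination of rows.

Let $\Y$ be the set of $y\in\R^d$ for which there is a random vector $Y$, taking finitely many values, with
\begin{equation}\label{Y}
Y\geq q,\qquad \E Y=y,\qquad \E\hat R(Y)\leq\epsilon.
\end{equation}
The expectations are over $Y$ only. Since we may add a nonnegative vector to $Y$, it is enough to have $\E Y\leq y$, and $\Y$ is closed under increasing coordinates. The next lemma is the threshold rounding behind the Lov\'asz extension. The link between mixing inequalities and submodularity is due to K{\i}l{\i}n\c{c}-Karzan et al.\ \cite{KKL}.

\begin{lma}\label{rounding}
$\proj_y\St\subseteq\Y$.
\end{lma}

\begin{proof}
Let $(y,z)\in\St$, let $U$ be uniform on $(0,1)$, and let $Y$ be the coordinatewise maximum of $q$ and all $\xi_j$ with $z_j<U$. Scenario $j$ is violated with probability at most $z_j$, so $\E\hat R(Y)\leq\epsilon$.

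Fix a row $k$, numbered as above. Let $j_1<\cdots<j_a$ be the indices $j\leq\nu$ such that $z_j<z_i$ for all $i<j$, and let $j_{a+1}=\nu+1$. Then
$$Y_k=h_{j_1}-\sum\left(h_{j_i}-h_{j_{i+1}}:1\leq i\leq a,\ U\leq z_{j_i}\right).$$
Hence (\ref{starineq}) gives $\E Y_k\leq y_k$.
\end{proof}

All our upper bounds on $\risk(\St)$ will be proved for every $y\in\Y$.

\section{Tangent Planes of the Gaussian Risk Function}\label{tangent}

For a random vector $\xi$ in $\R^d$, let $R(y):=\Prob(\xi\not\leq y)$. Gaussian vectors are assumed to have positive variances, but their covariance matrices may be singular. The definitions above commute with translations and positive scalings of the rows. So in this section $\xi$ is Gaussian with mean $0$ and a covariance matrix $\Sigma$ with unit diagonal.

\begin{ntn}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\Pb:=1-\Phi,\qquad t:=\Pb^{-1},\qquad I:=\varphi\circ t,\qquad \lambda:=\varphi/\Pb.$$
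For $0<\alpha\leq1/8$, define
$$\theta(d,\alpha):=\alpha\,\bigl(3+T(T-\tau)\bigr),\qquad\text{where }\ \tau:=t(\alpha),\quad T:=t(\alpha/d).$$
\end{ntn}

Note that $T\geq\tau>1$. We have $t'=-1/I$ and $I'=t$, and $I$ is symmetric about $1/2$ and increasing on $(0,1/2]$. We also use the standard facts that $\lambda$ is increasing, that $x\leq\lambda(x)\leq x+1/x$ for $x>0$, and that $t(s)^2\sim2\ln(1/s)$ as $s\to0$. In particular, $\theta(d,\alpha)\sim2\alpha\ln d$ when $d\to\infty$ and $\ln(1/\alpha)=o(\ln d)$.

\begin{thm}[\cite{E}]\label{ehrhard}
Let $\gamma$ be the standard Gaussian measure on $\R^N$. For nonempty closed convex sets $K,K'$ and $0<s<1$,
$$\Phi^{-1}(\gamma(sK+(1-s)K'))\geq s\,\Phi^{-1}(\gamma(K))+(1-s)\,\Phi^{-1}(\gamma(K')).$$
\end{thm}

Write $\xi$ as the image of a standard Gaussian vector under a matrix $A$, and apply the theorem to the sets $\{x:Ax\leq y\}$. It shows that $\psi:=t\circ R$ is concave on the open positive orthant, where it is finite and nondecreasing. The next lemma bounds its slope.

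\begin{lma}\label{slope}
Let $r:=R(y)\leq\alpha\leq1/8$. Then $y\geq\tau\one$, and there is $G\in\R^d_+$ such that
\begin{enumerate}
\item[(i)] $t(R(w))\leq t(r)+G^T(w-y)/I(r)$ for all $w>0$, and
\item[(ii)] $G^T(y-\tau\one)\leq\theta(d,\alpha)-2\alpha$.
\end{enumerate}
\end{lma}

\begin{proof}
The first claim follows from $\Pb(y_k)\leq R(y)$. Condition (i) says that $G/I(r)$ is a supergradient of $\psi$ at $y$. We may assume that $\psi$ is differentiable at $y$ and that the coordinates of $y$ are distinct. Indeed, almost every point has these properties, so $y$ is a limit of such points $y'\geq y$. These satisfy $R(y')\leq\alpha$, and a subsequence of their gradients converges to a supergradient at $y$.

Take $G:=-\nabla R(y)$, so that (i) holds. Let $\Sigma_k$ be column $k$ of $\Sigma$. The vector $\zeta^k:=\xi-\xi^{(k)}\Sigma_k$ is independent of $\xi^{(k)}$, the $k$-th coordinate of $\xi$. Therefore
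$$R(y-\delta e_k)-R(y)=\int_{y_k-\delta}^{y_k}\varphi(x)\,\Prob(\zeta^k+x\Sigma_k\leq y)\,dx.$$
The probability in the integral is upper semicontinuous in $x$. Letting $\delta\to0$ gives $G_k\leq\lambda(y_k)\mu_k$, where $\mu_k$ is the probability of the event
$$E_k:=\{\xi^{(k)}>y_k,\ \ \zeta^k+y_k\Sigma_k\leq y\}.$$

As in Nazarov's argument, these events are almost surely disjoint. On $E_k\cap E_l$ with $k\neq l$, the positive numbers $u=\xi^{(k)}-y_k$ and $u'=\xi^{(l)}-y_l$ satisfy $u'\leq\Sigma_{kl}u$ and $u\leq\Sigma_{kl}u'$. This forces $\Sigma_{kl}=1$ and $u=u'$. But $\Sigma_{kl}=1$ means $\xi^{(k)}=\xi^{(l)}$ almost surely, while $y_k\neq y_l$. Hence $\sum_k\mu_k\leq R(y)\leq\alpha$.

Let $\omega(s):=I(s)(t(s)-\tau)$ and $\omega(0):=0$. If $\mu_k>0$, then $y_k\leq t(\mu_k)$, because $\mu_k\leq\Pb(y_k)$. As $\lambda$ is increasing, $G_k(y_k-\tau)\leq\omega(\mu_k)$ for all $k$. The derivative $\omega'(s)=t(s)(t(s)-\tau)-1$ decreases on $(0,\alpha]$, so $\omega$ lies below its tangent at $\alpha/d$. With $M:=T(T-\tau)$, we obtain
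\begin{align*}
G^T(y-\tau\one)&\leq\alpha\lambda(T)(T-\tau)+(M-1)\Bigl(\sum_k\mu_k-\alpha\Bigr)\\
&\leq\alpha\Bigl(M+\frac{T-\tau}{T}+\max\{0,1-M\}\Bigr)\leq\alpha(M+1),
\end{align*}
since $(T-\tau)/T\leq\min\{1,M\}$. This is (ii).
\end{proof}

The function $R$ need not be convex on the orthant $\{w\geq\tau\one\}$. When $\theta\leq1$, its tangent plane at $y$ nevertheless lies below it on the whole orthant. Moreover, the distance between the two can be bounded from below independently of $\Sigma$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $O_y:=\{x:x\leq y\}$.

\begin{lma}\label{support}
Let $y,r,\alpha,G$ be as in Lemma \ref{slope}, and suppose that $\theta(d,\alpha)\leq1-\eta$ with $\eta\geq0$. Let $w\geq\tau\one$ and $\Delta:=R(w\wedge y)-R(w\vee y)$. Then
$$R(w)-R(y)+G^T(w-y)\ \geq\ \frac{\eta}{256}\cdot\frac{\Delta^2}{\alpha+\Delta}.$$
\end{lma}

\begin{proof}
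Denote the left-hand side by $e(w)$, and let $s:=R(w)$. We first show that
\begin{equation}\label{onedim}
e(w)\geq\frac{\eta}{128}\cdot\frac{(s-r)^2}{\alpha+|s-r|}.
\end{equation}
The right-hand side is at most $\eta/128$. If $s\geq1-r$, then Lemma \ref{slope}(ii) gives $e(w)\geq1-2\alpha-(\theta(d,\alpha)-2\alpha)\geq\eta$. So let $s<1-r$. By Lemma \ref{slope}(i),
\begin{equation}\label{B}
e(w)\geq B(s):=s-r-I(r)(t(r)-t(s))=\int_r^s\Bigl(1-\frac{I(r)}{I(x)}\Bigr)dx.
\end{equation}
On $(0,1-r)$ the integrand has the sign of $x-r$. For $x\leq1/4$ we have
$$\frac{xI'(x)}{I(x)}=\frac{t(x)}{\lambda(t(x))}\geq\frac{t(x)^2}{1+t(x)^2}\geq\frac14.$$
So $I(x)x^{-1/4}$ is nondecreasing on $(0,1/4]$, and there
$$\Bigl|1-\frac{I(r)}{I(x)}\Bigr|\geq1-\Bigl(\frac{\min\{x,r\}}{\max\{x,r\}}\Bigr)^{1/4}\geq\frac{|x-r|}{4\max\{x,r\}}.$$
Thus $B(s)\geq(s-r)^2/(8\max\{r,s\})$ for $s\leq1/4$, and $B(s)\geq B(1/4)\geq1/128$ for $1/4\leq s<1-r$. This proves (\ref{onedim}).

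Since $O_{w\wedge y}=O_w\cap O_y$ and $O_{w\vee y}\supseteq O_w\cup O_y$, we have $R(w)+R(y)\geq R(w\wedge y)+R(w\vee y)$. Hence $e(w)\geq e(w\wedge y)+e(w\vee y)$. Apply (\ref{onedim}) to both terms. With $\Delta_1:=R(w\wedge y)-r$ and $\Delta_2:=r-R(w\vee y)$, the Cauchy--Schwarz inequality gives
$$\frac{\Delta_1^2}{\alpha+\Delta_1}+\frac{\Delta_2^2}{\alpha+\Delta_2}\geq\frac{\Delta^2}{2\alpha+\Delta},$$
and the lemma follows.
\end{proof}

\section{The Strength of $\St$ Below the Threshold}\label{below}

We begin with a general knapsack constraint. The scenarios and their probabilities may come from any method, such as importance sampling or scenario reduction.

\begin{thm}\label{general}
Let $\xi$ be Gaussian, and suppose that $\sup_y|\hat R(y)-R(y)|\leq\kappa$. If $\alpha_0:=\epsilon+\kappa$ satisfies $\alpha_0<1/8$ and $\theta(d,\alpha_0)<1$, then
$$\{y:R(y)\leq\epsilon-\kappa\}\subseteq\proj_y\St\subseteq\{y:R(y)\leq\epsilon+\kappa\},$$
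and so $\risk(\St)\leq\epsilon+2\kappa$. The same holds, with $\alpha_0:=(\epsilon+\kappa)/w_0$, if $\xi$ is a finite mixture of Gaussians with weights at least $w_0$.
\end{thm}

\begin{proof}
The first set lies in $\proj_y\D$. For the second inclusion, suppose that $y\in\Y$ has $R(y)>\epsilon+\kappa$. By increasing $y$, we may assume that $\alpha:=R(y)/w_0$ exceeds $\alpha_0$ by so little that $\alpha\leq1/8$ and $\theta(d,\alpha)\leq1$. Let $Y$ be as in (\ref{Y}).

By (\ref{quantile}), $\Prob(\xi^{(k)}>q_k)\leq\epsilon+\kappa$ for all $k$. So under each component of the mixture, the events $\xi\not\leq y$ and $\xi^{(k)}>q_k$ have probability at most $\alpha$. In the coordinates that standardize this component, $Y\geq q\geq t(\alpha)\one$. Lemma \ref{support} with $\eta=0$ shows that the component's risk function $R_i$ satisfies $\E R_i(Y)\geq R_i(y)$. Averaging over the components gives $R(y)\leq\E R(Y)\leq\epsilon+\kappa$, a contradiction.
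\end{proof}

The condition is mild at the usual risk levels. One has $\theta(d,\epsilon)<1$ for $\epsilon=0.1$ and $d\leq250$, for $\epsilon=0.05$ and $d\leq10^5$, and for $\epsilon=0.01$ and $d\leq10^{25}$.

From now on the scenarios are independent copies of $\xi$, and $\pi_j=1/n$. The knapsack constraint becomes $\sum_jz_j\leq p:=\lfloor\epsilon n\rfloor$. We assume $n\geq2$ and put
$$v:=\frac{d\ln n}{n}.$$
For fixed $d$, the error $\kappa$ is of order $n^{-1/2}$. The next theorem shows that dropping integrality costs much less than this sampling error.

\begin{thm}\label{rate}
Let $0<\epsilon\leq1/10$.
\begin{enumerate}
\item[(i)] For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. If $\xi$ is Gaussian, $\theta(d,\epsilon)\leq1-\eta$ and $v\leq\epsilon/C$, then with probability at least $1-n^{-d}$,
$$\risk(\St)\leq\epsilon+C\,\epsilon^{1/3}v^{2/3}.$$
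\item[(ii)] Fix $\epsilon$ and $d\geq2$, and let $\xi$ be standard Gaussian. With probability tending to $1$ as $n\to\infty$,
$$\risk(\conv(\D))\geq\epsilon+\tfrac1{200}\,\epsilon^{1/3}v^{2/3}.$$
\end{enumerate}
\end{thm}

Thus no convex relaxation of $\D$ improves the guarantee in (i) by more than a factor depending on $\eta$. Part (i) also yields feasible solutions without branching. If it applies at a level $\epsilon'$ with $\epsilon'+C\epsilon'^{1/3}v^{2/3}\leq\epsilon$, then an optimum over the star relaxation at level $\epsilon'$ is feasible for (PLP), and it costs no more than the integer optimum at level $\epsilon'$.

\subsection{Proof of Theorem \ref{rate}(i)}

Let $P$ be the law of $\xi$ and $P_n$ the empirical law of the sample. We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} in the following form. If a class of sets cuts at most $N$ subsets out of any $2n$ points, then with probability at least $1-\delta$ all its members $A$ satisfy $|P_n(A)-P(A)|=O(\sqrt{P(A)u}+u)$, where $u=\ln(8N/\delta)/n$.

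Take the class of all open halfspaces and all sets $O_w\setminus O_y$ with $w,y\in(\R\cup\{\infty\})^d$. Here $N\leq2(2n+1)^{2d}$. So there is an absolute constant $C_0$ such that, with probability at least $1-n^{-d}$,
\begin{equation}\label{VC}
|P_n(A)-P(A)|\leq C_0\bigl(\sqrt{P(A)v}+v\bigr)\quad\text{for all such sets }A.
\end{equation}
We assume (\ref{VC}), and standardize $\xi$.

Let $\alpha:=(1+\eta/4)\epsilon\leq1/8$. On $(0,1/8]$ we have
$$\alpha\frac{\partial}{\partial\alpha}\bigl(T(T-\tau)\bigr)=\frac{T}{\lambda(\tau)}-\frac{2T-\tau}{\lambda(T)}\leq\frac T\tau\leq1+T(T-\tau).$$
Hence $\theta(d,\alpha)/\alpha^2$ is nonincreasing in $\alpha$, and $\theta(d,\alpha)\leq(1+\eta/4)^2(1-\eta)\leq1-\eta/2$.

Let $R(y)\leq\alpha$ and $w\geq\tau\one$. The sets $O_y\setminus O_w$ and $O_w\setminus O_y$ lie in $O_{w\vee y}\setminus O_{w\wedge y}$, which has probability $\Delta$. By (\ref{VC}) and Lemma \ref{support},
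\begin{equation}\label{empirical}
\hat R(w)-\hat R(y)+G^T(w-y)\geq\frac{\eta}{512}\cdot\frac{\Delta^2}{\alpha+\Delta}-2C_0\bigl(\sqrt{\Delta v}+v\bigr)\geq-C_1\epsilon^{1/3}v^{2/3},
\end{equation}
where $C_1$ depends only on $\eta$. To see the last step, note that the first term is at least $\eta\Delta^2/(1024\alpha)$ if $\Delta\leq\alpha$, and at least $\eta\Delta/1024$ otherwise. Minimizing over $\Delta$ gives $-O(\alpha^{1/3}v^{2/3}+v)$ and $-O(v)$, respectively, and we may assume $v\leq\epsilon$.

Choose $C\geq\max\{1,C_1\}$ so large that $v\leq\epsilon/C$ implies
\begin{equation}\label{room}
\alpha-C_0(\sqrt{\alpha v}+v)>\epsilon+C_1\epsilon^{1/3}v^{2/3}.
\end{equation}
Then $P_n(\{x:x_k>\tau\})>\epsilon$ for each $k$, so $q\geq\tau\one$ by (\ref{quantile}).

Now let $y\in\Y$. If $R(y)\leq\alpha$, we put $w=Y$ in (\ref{empirical}) and take expectations. This gives $\hat R(y)\leq\epsilon+C_1\epsilon^{1/3}v^{2/3}$, as required. If $R(y)>\alpha$, we increase $y$ until $R(y)=\alpha$. The bound just proved then contradicts (\ref{VC}) and (\ref{room}), so this case does not occur. \qed

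\subsection{Proof of Theorem \ref{rate}(ii)}

We construct two points of $\proj_y\D$ whose midpoint violates too many scenarios. We write ``whp'' for ``with probability tending to $1$'', and $O_P(\cdot)$ for a bound in probability. Let
$$s:=\frac{\epsilon}{2d},\qquad\beta:=\frac1{10}\Bigl(\frac v\epsilon\Bigr)^{1/3},\qquad L:=\beta sn,\qquad\Lambda:=\sqrt{L\ln n}.$$
Then $L$ has order $n^{2/3}(\ln n)^{1/3}$, and $\beta^2L=(\ln n)/2000$. It follows that
\begin{equation}\label{params}
dL=\beta\epsilon n/2,\qquad\beta L\leq\Lambda/44,\qquad d\Lambda\geq0.22\,n\,\epsilon^{1/3}v^{2/3}.
\end{equation}
Call an interval $(x,x']$ with $x>0$ \emph{short} if $\Pb(x')\geq(1-2\beta)\Pb(x)$. As $\lambda$ is increasing, we then have $(1-2\beta)\varphi(x)\leq\varphi(x')\leq\varphi(x)$. So the upper half of a short interval carries a fraction in $[\frac12-\beta,\frac12]$ of its Gaussian mass.

\medskip
\noindent\emph{Step 1: the first $d-1$ coordinates.} For $1\leq i\leq n^{1/4}$, let \emph{window} $i$ be the interval
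$$\bigl(t(s-(i-1)\beta s),\ t(s-i\beta s)\bigr].$$
All windows are short for large $n$. For $k<d$, say that scenario $j$ is \emph{reserved} for $(k,i)$ if $\xi_{jk}$ is in window $i$ and $\xi_{jl}\leq t(s)$ for all other $l<d$. Note that $(1-s)^{d-2}\geq0.95$. By Chernoff's bound, whp the following holds for all $(k,i)$: there are $(1+o(1))L$ scenarios with $\xi_{jk}$ in window $i$, and the number $N_{ki}$ of reserved ones is at least $0.9L$.

For all $j$ and all $k<d$, condition on which window contains $\xi_{jk}$, or on whether it lies below or above all windows. The halves of the windows in which these coordinates lie remain independent. Let the \emph{score} of $(k,i)$ be the number of its reserved scenarios in the upper half, minus $N_{ki}/2$. The scores are independent. Each has mean at least $-\beta N_{ki}$ and, for large $n$, standard deviation at least $0.47\sqrt L$.

We have $t(n^{-1/5})\sim\sqrt{0.4\ln n}$, and the error in the Berry--Esseen theorem is $O(L^{-1/2})=o(n^{-1/5})$. So each score is at least $\Lambda/4-\beta N_{ki}$ with probability at least $n^{-1/5}/2$. Hence whp every $k<d$ has a window with such a score. Let $(y^-_k,y^+_k]$ be the first one, and let $y^0_k$ be its midpoint.

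For $\ast\in\{-,0,+\}$, let $S_\ast$ be the set of $j$ with $\xi_{jk}\leq y^\ast_k$ for all $k<d$, and let $N_\ast:=|S_\ast|$. Then $S_-\subseteq S_0\subseteq S_+$, and whp
\begin{equation}\label{sizes}
N_-\geq(1-\epsilon/2)n,\qquad N_+-N_-\leq(d-1+o(1))L.
\end{equation}
Put $\Gamma:=(N_-+N_+)/2-N_0$. A scenario contributes $1/2$ to $\Gamma$ if it is in $S_+\setminus S_0$, contributes $-1/2$ if it is in $S_0\setminus S_-$, and contributes nothing otherwise. The reserved scenarios together contribute the sum of the chosen scores.

The windows were chosen without looking at the halves of the unreserved scenarios. Each unreserved scenario in $S_+\setminus S_-$ has a coordinate in a chosen window, and it is outside $S_0$ if that coordinate is in the upper half. So these contributions are conditionally independent, with means at least $-\beta$. By Chebyshev's inequality,
\begin{equation}\label{gain}
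\Gamma\geq\frac{(d-1)\Lambda}4-\beta(N_+-N_-)-O_P(\sqrt L)\geq\frac{d\Lambda}8-\beta dL-O_P(\sqrt L).
\end{equation}

\medskip
\noindent\emph{Step 2: the last coordinate.} Condition on the first $d-1$ coordinates of the sample. Let $u_\pm$ be the $(n-p)$-th smallest value of $\xi_{jd}$ over $j\in S_\pm$, and let $u_0:=(u_-+u_+)/2$. The points $(y^\pm,u_\pm)$ each violate $p$ scenarios, so $(y^0,u_0)\in\proj_y\conv(\D)$. Define
$$Z_\ast(u):=|\{j\in S_\ast:\xi_{jd}\leq u\}|-N_\ast\Phi(u).$$
We use Kolmogorov's bound that the centered counting function of $N$ independent, identically distributed points is uniformly $O_P(\sqrt N)$. It gives $\Phi(u_\pm)=(n-p)/N_\pm+O_P(n^{-1/2})$. Together with (\ref{sizes}), this shows that whp
$$\Phi(u_+)\geq0.8,\qquad\Pb(u_-)\geq\epsilon/2,\qquad0\leq\gamma:=\Phi(u_-)-\Phi(u_+)\leq dL/n=\beta\epsilon/2.$$
In particular, $(u_+,u_-]$ is short.

The three numbers $Z_\ast(u_\ast)$ differ by $O_P(\sqrt L)$. Indeed, $Z_\ast-Z_-$ involves at most $dL$ scenarios, so it is uniformly $O_P(\sqrt L)$. Also, whp all $u_\ast$ lie in the interval $\{u:|\Phi(u)-(n-p)/N_-|\leq\beta\}$, which is fixed by the conditioning. This interval has mass $O(L/n)$. Chebyshev's inequality for the number of points in it, and Kolmogorov's bound for these points, show that $Z_-$ varies by $O_P(\sqrt L)$ on it.

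Up to $O_P(\sqrt L)$, the number of scenarios violated by $(y^0,u_0)$ therefore exceeds $p$ by
\begin{align*}
&\frac{N_-\Phi(u_-)+N_+\Phi(u_+)}2-N_0\Phi(u_0)\\
&\quad=\Gamma\,\Phi(u_0)-\frac{N_-+N_+}2\Bigl(\Phi(u_0)-\frac{\Phi(u_-)+\Phi(u_+)}2\Bigr)-\frac{(N_+-N_-)\gamma}4\\
&\quad\geq0.8\,\Gamma-n\beta\gamma-dL\gamma/4\ \geq\ 0.8\,\Gamma-2\beta dL.
\end{align*}
By (\ref{params}) and (\ref{gain}), this is at least $(0.1-2.8/44)\,d\Lambda-O_P(\sqrt L)$. So whp at least $\epsilon n+d\Lambda/40$ scenarios are violated, and (\ref{params}) completes the proof. \qed

\section{The Threshold for $\St$ and $\Hm_m$}\label{above}

We now show that the condition $\theta<1$ is asymptotically sharp, and we find the exact loss beyond it. Define
$$\rho(\theta_0):=\begin{cases}1&\text{if }\theta_0\leq1,\\ e^{\theta_0-1}/\theta_0&\text{if }\theta_0>1.\end{cases}$$

\begin{thm}\label{threshold}
Let $d\to\infty$, with $n\geq d^2$, $2\epsilon\ln d\to\theta_0\in(0,\infty)$ and $1\leq m=d^{o(1)}$. Each of the following holds with probability at least $1-n^{-d}$.
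\begin{enumerate}
\item[(i)] For any Gaussian $\xi$, we have $\risk(\St)\leq(\rho(\theta_0)+o(1))\epsilon$ and $\risk(\conv(\D))\leq(1+o(1))\epsilon$.
\item[(ii)] For standard Gaussian $\xi$, we have $\risk(\Hm_m)\geq(\rho(\theta_0)-o(1))\epsilon$.
\end{enumerate}
\end{thm}

So every relaxation between $\Hm_m$ and $\St$ has the same worst-case limit $\rho(\theta_0)$, and independent rows attain it. This covers the relaxations obtained by adding to $\St$ the single-row inequalities of \cite{AF,DR,K,LAN,ZHZ}, or a complete description of every $\conv(\D_k)$. The point constructed for (ii) is a multiple of $\one$. Thus the loss already occurs when $x$ is a scalar to be minimized and $f(x)=x\one$.

In both proofs we standardize $\xi$ and assume (\ref{VC}). All deviations in (\ref{VC}) are then at most $\kappa:=C_0(\sqrt v+v)=O(\sqrt{(\ln d)/d})$, and $m\kappa=o(\epsilon)$.

\subsection{Proof of Theorem \ref{threshold}(i)}

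The set $\{y:R(y)\leq\epsilon+\kappa\}$ contains $\proj_y\D$, and it is convex because $\psi$ is concave. This gives the claim on $\conv(\D)$.

For $\St$, fix $a>\rho(\theta_0)$ and put $\alpha:=a\epsilon$. Then $a>1$ and $\theta(d,\alpha)\to a\theta_0$. It suffices to show that $R<\alpha$ on $\Y$ for all large $d$. Suppose not. After increasing $y$, we have for infinitely many $d$ a point $y\in\Y$ with $R(y)=\alpha$.

Take $Y$ from (\ref{Y}) and $G$ from Lemma \ref{slope}. For large $d$ we have $\epsilon+\kappa\leq\alpha$, so $Y\geq q\geq\tau\one$. By Lemma \ref{slope}, the random variable $U:=\tau+G^T(Y-y)/I(\alpha)$ satisfies
$$R(Y)\geq\Pb(U),\qquad\E U=\tau,\qquad\tau-U\leq\theta(d,\alpha)/I(\alpha).$$

Fix $\sigma\in(0,1)$ with $\sigma a\theta_0<1$, and let $r:=\sigma\alpha$. Let $\ell(u):=r+I(r)(t(r)-u)$ be the tangent to $\Pb$ at $t(r)$. The function $B$ in (\ref{B}), formed with this $r$, is nonnegative on $(0,1-r]$. This means that
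$$\Pb(u)\geq\min\{\ell(u),1-r\}\quad\text{for all }u.$$
For $r\leq x\leq\alpha$ we have $1\leq I(x)/I(r)\leq x/r$. As $\ell(\tau)=r+\int_r^\alpha I(r)/I(x)\,dx$, it follows that
$$r\,(1+\ln(1/\sigma))\leq\ell(\tau)\leq\alpha.$$
Moreover, $I(r)/I(\alpha)=\sigma\lambda(t(r))/\lambda(\tau)\to\sigma$. Hence
$$\ell(U)=\ell(\tau)+I(r)(\tau-U)\leq\sigma a\theta_0+o(1)<1-r$$
for large $d$, and so $R(Y)\geq\ell(U)$. Taking expectations,
$$\epsilon+\kappa\geq\E R(Y)\geq\ell(\tau)\geq\sigma a\epsilon\,(1+\ln(1/\sigma)).$$
Divide by $\epsilon$, let $d\to\infty$, and then let $\sigma$ increase to $\min\{1,1/(a\theta_0)\}$. If $a\theta_0\leq1$, we get $a\leq1$. Otherwise we get $\theta_0\geq1+\ln(a\theta_0)$, so that $\theta_0>1$ and $a\leq e^{\theta_0-1}/\theta_0$. Both conclusions contradict $a>\rho(\theta_0)$. \qed

\subsection{Proof of Theorem \ref{threshold}(ii)}

A point $y$ with $R(y)=\epsilon-\kappa$ lies in $\proj_y\D$ and has $\hat R(y)\geq\epsilon-2\kappa$. This settles the case $\theta_0\leq1$, so let $\theta_0>1$. Define a high level and a low level by
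$$h:=t\bigl(\epsilon/(\theta_0d)\bigr),\qquad b:=t(\epsilon^2/m).$$
Then $h^2\sim2\ln d$ and $0<b=o(h)$. Let $A:=\{j:\xi_j\not\leq h\one\}$. By independence of the rows and (\ref{VC}), $|A|\sim\epsilon n/\theta_0$. Put
$$p':=p-|A|,\qquad\delta:=\frac{p'}{n-|A|}\sim\Bigl(1-\frac1{\theta_0}\Bigr)\epsilon,\qquad u:=\delta b+(1-\delta)h.$$
Let $z_j:=1$ for $j\in A$ and $z_j:=\delta$ otherwise. We claim that $(u\one,z)\in\Hm_m$ for large $d$.

Fix $W\in\R_+^{m\times d}$. Each nonzero row $w^T$ of $W$ satisfies
$$\Prob(w^T\xi>b\,w^T\one)=\Pb\bigl(b\|w\|_1/\|w\|_2\bigr)\leq\epsilon^2/m.$$
By (\ref{VC}), at most $(\epsilon^2+m\kappa)n\leq p'$ scenarios have $W\xi_j\not\leq bW\one$. Choose a set $J$ of size $p'$, disjoint from $A$, such that $A\cup J$ contains all of them. Writing $\chi$ for incidence vectors, we have $(b\one,\chi^{A\cup J})\in\D(W)$. We also have $(h\one,\chi^{A\cup J'})\in\D(W)$ for every set $J'$ of size $p'$ disjoint from $A\cup J$.

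Take the first point with probability $\delta$. Otherwise take the second, with $J'$ uniformly random. A scenario in $J$ has its binary variable equal to $1$ with probability $\delta$. For a scenario outside $A\cup J$, this probability is
$$(1-\delta)\,\frac{p'}{n-|A|-p'}=\delta.$$
So the mean of the random point is $(u\one,z)$, whatever $W$ is. This proves the claim.

Finally, $h(h-u)=\delta h(h-b)\to\theta_0-1$, and $\lambda\sim h$ uniformly on $[u,h]$. Therefore
$$\Pb(u)=\Pb(h)\exp\Bigl(\int_u^h\lambda(x)\,dx\Bigr)\sim\frac{\epsilon}{\theta_0d}\,e^{\theta_0-1}.$$
Thus $\hat R(u\one)\geq1-(1-\Pb(u))^d-\kappa\sim\rho(\theta_0)\epsilon$. \qed

\subsection{Marginals with Heavier Tails}

The upper bounds extend to a Gaussian copula with other marginals.

\begin{crly}
The bounds on $\risk(\St)$ in Theorems \ref{rate}(i) and \ref{threshold}(i) also hold for $\xi=g(\zeta)$, where $\zeta$ is Gaussian and $g$ applies a strictly increasing convex function $g_k:\R\to\R$ to coordinate $k$.
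\end{crly}

\begin{proof}
Let $y\in\Y$, with $Y$ as in (\ref{Y}). Since $Y\geq q$, the vector $g^{-1}(Y)$ is defined. It violates $\zeta_j:=g^{-1}(\xi_j)$ exactly when $Y$ violates $\xi_j$. Moreover, $g^{-1}(Y)\geq g^{-1}(q)$, and $\E g^{-1}(Y)\leq g^{-1}(y)$ by Jensen's inequality. So $g^{-1}(y)$ belongs to the set $\Y$ of the Gaussian sample $\zeta_1,\ldots,\zeta_n$, and it violates as many scenarios as $y$ does.
\end{proof}

The choices $g_k=\exp$, $g_k=-\ln\Pb$ and $g_k=\Pb^{-a}$ with $a>0$ give lognormal, exponential and Pareto marginals. They may be combined in any way, and the distribution need not be log-concave.

\section{Conclusion}

For Gaussian right-hand sides, the strength of row-by-row convexification is governed by $2\epsilon\ln d$. Below $1$, the strengthened star inequalities match the guarantee of $\conv(\D)$ up to a constant factor. Above $1$, they fall short of $\conv(\D)$ by an explicit factor, and inequalities derived from $d^{o(1)}$ rows recover none of this loss in the limit.

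These statements concern large samples and the worst case over $X$ and $c$. Further facets of $\conv(\D_k)$ may still help on a given instance, and the lower bounds do not cover cuts that use $X$. Two questions remain open. One is the exact threshold of $\Hm_m$ when $m$ is a fixed power of $d$. The other is to find an explicit, efficiently separable class of inequalities for $\D$ that stays asymptotically exact above the threshold.

\end{document}
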